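# The Exact Regret and Bayes Risk of Optimistic Gittins Indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farias and Gutin showed that Optimistic Gittins Indices (OGI), used with discount factor $1-1/t$, meet the Lai–Robbins bound to first order on Bernoulli bandits. In the same model we determine the frequentist regret of these policies up to a bounded term, and their Bayes risk with its exact constant.

For every lookahead, an inferior arm with $0<\theta_i<\theta^*<1$ is pulled $(\log T-\frac32\log\log T)/d(\theta_i,\theta^*)+O(1)$ times in expectation. The Bayes risk, however, is asymptotically *twice* Lai's optimum, both for every fixed lookahead and for the exact Gittins index. This follows from a formula for general discount and lookahead schedules, which also confirms a conjecture of Farias and Gutin on their doubling policy. Finally, we correct the one-step index. The new policy needs no horizon, has the same frequentist expansion, and attains Lai's constant.

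**Keywords:** multi-armed bandits; Gittins index; Bayes risk; second-order regret

## 1. Introduction

A bandit policy can be measured against the bound of Lai and Robbins (1985) at each fixed parameter, or against the bound of Lai (1987) on average over a prior. The main theorem of Farias and Gutin addresses the first benchmark. It shows that OGI pulls an inferior arm at most $(1+\epsilon)^2\log T/d(\theta_i,\theta^*)+C(\epsilon,\theta)$ times in expectation. The authors also read this as optimality in a Bayesian sense. Deciding whether that holds involves two difficulties.

*Near ties:* The Bayes risk is governed by gaps that shrink polynomially in $T$. A theorem for fixed $\theta$ says nothing about them.

*Abandoning the best arm:* This event costs $O(1)$ at each fixed $\theta$. Yet for the exact Gittins index it turns out to produce half of the Bayes risk. To see this, one must locate the stopping boundary that defines the index, including its constant.

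We make three contributions, summarized in Table 1.

- We replace the first-order upper bound by an expansion that is exact up to $O(1)$, uniformly over all lookaheads (Theorem 1).
- We show that the Bayes risk is asymptotically $1+(1-\kappa)^2+\beta\kappa$ times the optimum. Here $\kappa$ is the growth exponent of the lookahead and $\beta$ is the logarithmic average of $t(1-\gamma_t)$ (Theorem 2).
- We give an index, as cheap as one-step OGI, that keeps the frequentist expansion and halves the asymptotic Bayes risk (Theorem 3).

| Policy | Uses $T$ | Expected pulls $\times\, d(\theta_i,\theta^*)$ | Bayes risk / optimum |
|---|---|---|---|
| Lai (1987) | Yes | $(1+o(1))\log T$ | $1$ |
| KL-UCB-switch | Yes | $\le\log T-\log\log T+O(1)$ | – |
| OGI, earlier analysis | No | $(1+o(1))\log T$ | – |
| OGI, fixed $K\le\infty$ (here) | No | $\log T-\frac32\log\log T+O(1)$ | $2$ |
| Doubling Gittins policy (here) | No | same | $1+1/(2\log 2)$ |
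| Corrected index (here) | No | same | $1$ |

Table 1: Asymptotic guarantees for Bernoulli arms with means in $(0,1)$.

### 1.1. Relevant Literature

OGI was introduced by Gutin and Farias (2016), and Farias and Gutin (2022) prove first-order optimality for finite lookaheads. Their manuscript also bounds the Bayes risk of a doubling Gittins policy by $O(\log^3T)$ and conjectures that the extra logarithm is an artifact of the proof.

Honda and Takemura (2015) obtained a negative term of order $\log\log T$ for the IMED policy. Garivier et al. (2022) proved the bound for KL-UCB-switch in Table 1. Both are upper bounds, and both hold for general bounded rewards. Our upper bound in Theorem 1 borrows from these analyses the comparison with a random walk, the use of two thresholds, and the device of counting the rounds spent in each bad state of the best arm.

Chang and Lai (1987) expanded the Gittins index through a diffusion approximation. The constant in our Lemmas 2 and 3 agrees with their boundary, although our proof is direct and covers every lookahead. Russo (2021) relates Gaussian Gittins indices to posterior quantiles, and Lattimore (2016) analyzes the finite-horizon Gaussian index. Kaufmann (2018) bounds posterior tails through the KL divergence, as we do, and compares the exploration rates $\log t$ and $\log(t/n)$. Integration over near ties is due to Lai (1987). His calculation already suggests a factor of two for the rate $\log t$. The factor of two for the exact Gittins index has a different cause.

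### 1.2. Structure of the paper

Section 2 fixes notation. Section 3 estimates the indices and defines the corrected one. Section 4 proves the three theorems, and Section 5 lists open questions. The lemmas are proved in the appendices.

## 2. Model and Preliminaries

There are $A\ge2$ Bernoulli arms with means $\theta\in[0,1]^A$. Put $\theta^*=\max_i\theta_i$ and $\Delta_i=\theta^*-\theta_i$. Each arm has its own i.i.d. reward sequence, and $p_{i,n}$ is the average of its first $n$ rewards. The policy pulls arm $\pi_t$ in round $t$, and $N_i(t)$ counts the pulls of arm $i$ *before* round $t$. Thus
$$\mathrm{Regret}(\pi,T,\theta)=\sum_i\Delta_i\,\mathsf E_\theta N_i(T+1).$$
The Bayes risk $\mathrm{Regret}(\pi,T)$ is the average of this quantity under the uniform prior on $[0,1]^A$.

We write $\ell=\log T$ and $V(x)=x(1-x)$. The letters $c,C$ denote positive constants that may change from line to line. The Bernoulli divergence $d$ satisfies
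$$2(x-x')^2\le d(x,x')\le (x-x')^2/V(x').\tag{1}$$

Suppose the means are i.i.d. with a positive continuous density $q$ and CDF $Q$ on a compact subinterval of $(0,1)$. Theorem 3 of Lai (1987), written in the mean parameter, says that the smallest Bayes risk is asymptotic to $\frac12A(A-1)\ell^2\int Vq^2Q^{A-2}$. Restrict the uniform prior to $[\eta,1-\eta]^A$ and let $\eta\to0$. It follows that every policy, even one that knows $T$, satisfies
$$\mathrm{Regret}(\pi,T)\ge(1-o(1))\frac{c_A}{2}\log^2T,\qquad c_A:=\frac{A-1}{A+1}.\tag{2}$$
We use (2) only as a benchmark. Our proofs use three standard facts.

- *Maximal Chernoff bound.* For $m,z>0$,
$$\mathbb P_\theta\big(\exists n\ge m:\ d(p_{i,n},\theta_i)\ge z\big)\le2e^{-mz}.\tag{3}$$
- *Kingman's (1962) bound.* A random walk started at $0$, with i.i.d. steps of mean $-m<0$ and variance $s^2$, has expected supremum at most $s^2/(2m)$.
- *Change of measure* (Kaufmann et al. 2016, Lemma 1). If Bernoulli rewards are observed up to a finite, possibly randomized, stopping time $\sigma$, and the event $E$ is determined by then, then $\mathsf E_{x'}[\sigma]\,d(x',x)\ge d(\mathbb P_{x'}(E),\mathbb P_x(E))$.

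## 3. Gittins Indices and Approximations

Consider one arm in state $y=(n,s)$, meaning $s$ successes in $n$ pulls. Put $p=s/n$ (zero if $n=0$), $\nu=n+2$ and $\hat\mu=(s+1)/\nu$, so that $|\hat\mu-p|\le1/\nu$. Its unknown mean $R$ has the $\mathrm{Beta}(s+1,n-s+1)$ law. Define
$$G(\lambda)=\mathsf E_y(R-\lambda)^+,\qquad\text{and, for }\lambda\ge\hat\mu,\qquad\delta=\lambda-\hat\mu,\qquad r=\delta+\nu^{-1/2}.$$

Fix a discount factor $\gamma=1-1/H$ with $H\ge1$, and a lookahead $K\in\{1,2,\dots,\infty\}$. Let $w_k=\sum_{0\le j<k}\gamma^j$ and $\gamma^\infty=0$. The Optimistic Gittins Index $v=v_H^K(y)$ is the zero of
$$W(\lambda)=\sup_{1\le\tau\le K}\mathsf E_y\Big[w_\tau(R-\lambda)+H\gamma^K(R-\lambda)^+\mathbb 1\{\tau=K\}\Big],\tag{4}$$
where the stopping time $\tau$ counts further pulls. This is the definition of Farias and Gutin with the retirement value $H\lambda$ subtracted. For $K=\infty$ it gives the Gittins index.

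The function $W$ is continuous and strictly decreasing, and $W(\hat\mu)\ge0>W(1)$. Hence $\hat\mu\le v<1$. Setting $g_\tau=w_\tau/H+\gamma^K\mathbb 1\{\tau=K\}$, we have $0\le g_\tau\le1$, $g_K=1$ and
$$W(\lambda)=\sup_\tau\mathsf E_y\big[Hg_\tau(R-\lambda)^+-w_\tau(\lambda-R)^+\big].\tag{5}$$

In round $t$, the policy $\pi^{\rm OG}$ pulls an arm with the largest index $v_{H_t}^{K_t}$, breaking ties in any nonanticipating way. The lookaheads $K_t$ form an arbitrary deterministic sequence. We assume throughout that
$$H_t\text{ is nondecreasing},\qquad t\le H_t\le t^{1+o(1)},\qquad H_{2t}=O(H_t).\tag{6}$$
This covers Farias and Gutin's schedules $H_t=t+\alpha$ with $\alpha\ge0$. It also covers their doubling policy $\pi^{\rm D}$, which has $K_t=\infty$ and $H_t=2^{\lfloor\log_2t\rfloor+1}$.

### 3.1. Estimates for the index

Let $\mathbb P^+$ and $\mathsf E^+$ refer to the law $\mathbb P_y$ reweighted by $(R-\lambda)^+/G(\lambda)$.

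**Lemma 1.** *Let $\hat\mu\le\lambda<1$.*

*(a) $\mathsf E^+(R-\lambda)^2\le1/\nu$, $\ \mathsf E^+(R-\hat\mu)\le r$, and $\mathsf E_y[V(R);R>\lambda]\le\nu rG(\lambda)$.*

*(b) $G(\lambda)\ge cV(x)(x-\lambda)^2\sqrt\nu\,e^{-nd(p,x)}$ for $\lambda<x<1$. If $\lambda\ge p$, then $G(\lambda)\le\nu e^{-nd(p,\lambda)}$.*

*(c) If $\eta\le p<\lambda\le1-\eta$ and $n(\lambda-p)^2\ge1$, then $G(\lambda)$ equals $n^{-3/2}(\lambda-p)^{-2}e^{-nd(p,\lambda)}$ up to factors depending only on $\eta$. If $s=0$, then $G(\lambda)=(1-\lambda)^\nu/\nu$.*

By the *near-tie limit* we mean any sequence of $(y,\lambda,H,K)$ along which $\lambda$ stays in a fixed interval $[\eta,1-\eta]$, $\delta\to0$ and $\nu\delta^2\to\infty$.

**Lemma 2.** *Let $v\le\lambda<1$.*

*(a) $HG(\lambda)\le C\min(Kr,1/r)$, with $C$ absolute.*

*(b) In the near-tie limit, $HG(\lambda)\le(2+o(1))V(\lambda)/\delta$.*

**Lemma 3.** *Let $\hat\mu<\lambda\le v$ and $J=\min(K,H)$.*

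*(a) $HG(\lambda)\ge\delta$.*

*(b) In the near-tie limit, eventually $HG(\lambda)\ge c_\eta\delta\min(J,\delta^{-2})$. If also $J\delta^2\to\infty$, then $HG(\lambda)\ge(2-o(1))V(\lambda)/\delta$.*

*Proofs.* See Appendix A. ■

**Corollary 1.** *(a) If $v<x<1$, then $e^{nd(p,x)}\ge cHV(x)(x-v)^2$, with $c$ absolute.*

*(b) If $T$ is large, $1\le n\le T$ and $H\le T^2$, then $v\le p+2\sqrt{\ell/n}$.*

*Proof.* Lemma 2(a) gives $HG(v)\le C\sqrt\nu$, and Lemma 1(b) then gives (a). If (b) failed, Lemmas 3(a) and 1(b) would give $T^{-1/2}\le v-\hat\mu\le T^2(T+2)T^{-8}$, which is false. ■

### 3.2. A corrected one-step index

For $K=1$, equation (4) reads $(H-1)G(\lambda)=\delta$. We keep the function $G$ and change the quantity it is compared with:
$$\tilde v_t(y)=\min\Big\{\lambda\ge\hat\mu:\ tG(\lambda)\le\frac{2}{r\log(2e/r)}\Big\}.\tag{7}$$
Let $\tilde\pi$ pull an arm with the largest $\tilde v_t$.

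By Cauchy–Schwarz and Lemma 1(a), $G(\lambda)\le\nu^{-1/2}\mathbb P_y(R>\lambda)$. Hence $(rG)'=G-r\mathbb P_y(R>\lambda)\le0$. Since $r<2$, the function $rG\log(2e/r)$ is decreasing in $\lambda$. So (7) is a monotone root-finding problem. As for one-step OGI, each evaluation needs two Beta CDFs.

## 4. Analysis and Regret bounds

Let $\Lambda_t$ be the largest index in round $t$, and let $G_{i,t}$ be the function $G$ of arm $i$ in that round. Define
$$\xi_j=\max_{1\le n\le T}n\,d(p_{j,n},\theta_j),\qquad\mathcal E_T=\{\max_j\xi_j\le\sqrt\ell\}.$$

**Lemma 4.** *The following hold with constants that do not depend on $(K_t)$.*

*(a) $\mathbb P_\theta(\xi_j\ge x)\le C\ell e^{-3x/4}$. In particular, $\mathbb P_\theta(\mathcal E_T^c)=o(1/\ell)$ uniformly in $\theta$.*

*(b) On $\mathcal E_T$, for large $T$, some round $t\in[T/2,T]$ has $\Lambda_t\le\theta^*+6\sqrt{A\ell/T}$.*

*(c) If $\theta^*\in[\eta,1-\eta]$, then $\mathbb P_\theta(\exists t\ge m:\Lambda_t<\theta^*-\epsilon)\le C_\eta(m\epsilon^2)^{-c_\eta}$ for all $m,\epsilon>0$.*

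*(d) If $0<\epsilon<\theta^*<1$, then $\sum_t\mathbb P_\theta(\Lambda_t<\theta^*-\epsilon)\le C(\epsilon,\theta^*)$.*

*Proof.* See Appendix B.1. ■

### 4.1. Frequentist regret

**Theorem 1.** *Assume (6) and let $\theta\in[0,1]^A$. Put $\rho_i=3/2$ if $\theta_i>0$ and $\rho_i=1$ if $\theta_i=0$. If $\theta^*<1$, every inferior arm satisfies*
$$\mathsf E_\theta N_i(T+1)=\frac{\log H_T-\rho_i\log\log T}{d(\theta_i,\theta^*)}+O(1).\tag{8}$$
*If $\theta^*=1$, the regret is $O(1)$. The bounded terms depend only on $\theta$ and $(H_t)$.*

*Proof.* Constants may depend on $\theta$ and $(H_t)$, and $T$ is large. Suppose first that $\theta^*<1$. Write $p_n=p_{i,n}$ and set
$$d_*=d(\theta_i,\theta^*),\quad x_T=\log H_T-\rho_i\log\ell,\quad\lambda_\pm=\theta^*\pm\frac1\ell,\quad n_0=\Big\lceil\frac{3\ell}{4d_*}\Big\rceil,\quad n_1=\Big\lceil\frac{2\ell}{d_*}\Big\rceil.$$
Choose $0<\epsilon<\Delta_i/3$ with $d(\theta_i+\epsilon,\theta^*-\epsilon)\ge\frac56d_*$, and with $\epsilon<\theta_i$ if $\theta_i>0$. Call $n$ *typical* if $|p_n-\theta_i|\le\epsilon$. The expected number of atypical $n$ is finite. For large typical $n$, Lemma 1(c) gives
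$$\log G(\lambda_\pm)=-nd(p_n,\lambda_\pm)-\rho_i\log n+O(1).\tag{9}$$
The log-likelihood ratios $Y_n^\pm=nd(p_n,\lambda_\pm)-nd(p_n,\theta_i)$ are random walks with bounded steps and drift $d_*+O(1/\ell)$.

*Upper bound.* Consider pulls of arm $i$ in rounds $t\le T$ such that $n=N_i(t)\ge n_0$ is typical and $\Lambda_t\ge\theta^*-\epsilon$. By Lemma 4(d), the expected number of all other pulls is at most $n_0+O(1)$.

Suppose $\Lambda_t<\lambda_-$. Lemmas 3(a) and 1(b), applied at $\theta^*-\epsilon$, give $\frac45nd_*\le\log H_t$. This forces $n\le n_1$ and $t\ge\sqrt T$. By Lemma 4(c), the expected number of such pulls is at most $Cn_1(\sqrt T/\ell^2)^{-c}=o(1)$.

Suppose instead that $\Lambda_t\ge\lambda_-$. Then Lemma 3(a) and (9) give $Y_n^-\le x_T+C$. For each $n<n_0$, this last inequality holds with probability at least $1-e^{-c\ell}$, by Hoeffding's inequality. We can therefore absorb the term $n_0$ and obtain
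$$\mathsf E_\theta N_i(T+1)\le\sum_{n\ge0}\mathbb P_\theta(Y_n^-\le x_T+C)+O(1).$$
The sum is at most the expected first passage time above $x_T+C$, plus $\sum_k\mathbb P_\theta(Y_k^-\le0)=O(1)$. By Wald's identity it is at most $x_T/d_*+O(1)$.

*Lower bound.* On $\mathcal E_T$, take $t$ from Lemma 4(b) and let $n=N_i(t)$. The index of arm $i$ is at most $\lambda_+$. Corollary 1(a) with $x=(1+\theta^*)/2$ gives $n\ge n_2:=\lceil c\ell\rceil$, where we may assume $n_2\le n_1$. Hence $n$ is typical on $\mathcal E_T$. Since $H_t\ge cH_T$, Lemma 2(a) and (9) show that
$$n\ge n_1\qquad\text{or}\qquad nd(p_n,\lambda_+)\ge x_T-C.$$
Let $\sigma$ be the first $n\ge n_2$ with one of these two properties. It is a stopping time bounded by $n_1$, and $N_i(T+1)\ge\sigma$ on $\mathcal E_T$.

Put $U=\max_{n_2\le n\le n_1}nd(p_n,\theta_i)$. By (1) and Doob's inequality, $\mathsf E_\theta U\le4n_1/n_2=O(1)$. (If $\theta_i=0$, then $U=0$.) We have $Y_\sigma^+\ge x_T-C-U$ unless $Y_{n_1}^+<x_T$, an event of probability at most $e^{-c\ell}$. Since $|Y^+_\sigma|\le C\ell$, Wald's identity gives $\mathsf E_\theta\sigma\ge x_T/d_*-O(1)$. Removing $\mathcal E_T^c$ costs at most $n_1\mathbb P_\theta(\mathcal E_T^c)=o(1)$.

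*The case $\theta^*=1$.* An optimal arm has $s=n$, so $h=1-v\le1/\nu$. Corollary 1(a) with $x=1-h/2$ gives $h^3\le C/t$. Hence $\Lambda_t\ge1-Ct^{-1/3}$. If arm $i$ is pulled at a large $t$ with $p_n\le(1+\theta_i)/2$, Lemmas 3(a) and 1(b) give $c\le H_t(t+1)e^{-cn\log t}$, so $n\le C$. The expected number of $n$ with $p_n>(1+\theta_i)/2$ is finite. ■

### 4.2. Bayes risk

**Theorem 2.** *Assume (6), and suppose that the limits*
$$\kappa=\lim_{t\to\infty}\frac{\log\min(K_t,t)}{\log t},\qquad\beta=\lim_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac1{H_t}$$
*exist. Then*
$$\mathrm{Regret}(\pi^{\rm OG},T)\sim\big[1+(1-\kappa)^2+\beta\kappa\big]\,\frac{c_A}2\log^2T.\tag{10}$$

The term $(1-\kappa)^2$ is the cost of exploring too much, and $\beta\kappa$ is the cost of abandoning the best arm. Some special cases follow.

- With $H_t=t+\alpha$, the bracket is $2$ for every fixed finite $K$ (where $\kappa=0$) and for $K=\infty$ (where $\kappa=1$). Its minimum is $7/4$, attained by $K_t=\lceil\sqrt t\rceil$.
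- For $\pi^{\rm D}$, the bracket is $1+1/(2\log2)$. This proves the conjectured order $\log^2T$.
- Lai's constant is attained exactly when $\kappa=1$ and $\beta=0$. An example is the Gittins index with $H_t=t\log(et)$.

*Proof.* Fix small $\eta,\epsilon>0$. Constants and $O(\cdot)$ terms in this proof do not depend on them, while $o(\cdot)$ terms are taken with both fixed. For an inferior arm, write $\Delta_i=T^{-u/2}$. Define the set of *regular* parameters
$$\Theta_{i,T}=\{\theta:\ \Delta_i>0,\ \ \theta^*,u\in[\eta,1-\eta],\ \ |u-\kappa|\ge\eta\}.$$

Let $M_i=\max_{j\ne i}\theta_j$. On $\{\Delta_i>0\}$ we have $M_i=\theta^*$, and $(M_i,\Delta_i)$ has density $(A-1)m^{A-2}$ on $0<\Delta<m<1$. Also $|d\Delta/\Delta|=\ell\,du/2$. Hence, for measurable $0\le\phi\le1$ and large $T$,
$$\sum_i\mathsf E\Big[\frac{2V(\theta^*)}{\Delta_i}\phi(u);\,\Theta_{i,T}\Big]=\ell\Big(c_A\int_0^1\phi+O(\eta)\Big),\tag{11}$$
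$$\mathsf E\big[\min(\Delta_i^{-1},\sqrt T);\ \Delta_i>0,\ \theta\notin\Theta_{i,T}\big]\le C(\eta\ell+1).\tag{12}$$
Without the restriction $\theta\notin\Theta_{i,T}$, the expectation in (12) is $O(\ell)$. Direct integration and partial summation also give
$$\int_0^1(1-u\wedge\kappa)\,du=\frac{1+(1-\kappa)^2}2=:I_\kappa,\qquad\sum_{t\le T}\frac{\log t}{H_t}=\Big(\frac\beta2+o(1)\Big)\ell^2.\tag{13}$$

The next lemma describes an inferior arm at a regular parameter.

**Lemma 5.** *For $\theta\in\Theta_{i,T}$ there are events $\mathcal G_{i,T}\subset\mathcal E_T$ with $\mathbb P_\theta(\mathcal G_{i,T})\to1$ on which the following hold. All limits are uniform over $\Theta_{i,T}$, and $V=V(\theta^*)$.*

*(a) $N_i(T)\sim(1-u\wedge\kappa)\,2V\ell/\Delta_i^2$, and $p_{i,N_i(T)}=\theta_i+o(\Delta_i)$.*

*(b) $H_TG_{i,T}(\Lambda_T)\le(\mathbb 1\{u<\kappa\}+o(1))\,2V/\Delta_i$.*

*(c) If $u<\kappa$, then $H_TG_{i,T}(\theta^*)\ge(1-o(1))\,2V/\Delta_i$.*

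The proof is in Appendix B.2. It applies Lemma 2 in a late round where all indices are low, and Lemma 3 at the last pull of arm $i$.

*Upper bound.* Call a pull of an inferior arm $i$ *exploratory* if $\Lambda_t>\theta_i+\epsilon\Delta_i$, and let $N_i^e$ count such pulls up to round $T$. Any other pull of an inferior arm satisfies
$$(1-\epsilon)\Delta_{\pi_t}\le\theta^*-\Lambda_t\le\sum_{i\ne\pi_t}(\theta_i-\Lambda_t)^+.$$
Put $\Gamma_{i,t}=H_tG_{i,t}(\Lambda_t)$. Conditioning on the history gives
$$\mathrm{Regret}(\pi^{\rm OG},T)\le\sum_i\mathsf E[\Delta_iN_i^e]+\frac1{1-\epsilon}\sum_{t\le T}\frac1{H_t}\sum_i\mathsf E[\Gamma_{i,t};\pi_t\ne i].\tag{14}$$

Consider the first sum. Outside an event of probability $O(\ell T^{-6})$ we have $\xi_i\le8\ell$. Corollary 1(b) then bounds the index after $n\geq1$ pulls by $\theta_i+4\sqrt{\ell/n}$. Thus $N_i^e\le17\ell/(\epsilon\Delta_i)^2$, and so
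$$\Delta_iN_i^e\le17\epsilon^{-2}\ell\min(\Delta_i^{-1},\sqrt T).$$
Use this bound when $\theta\notin\Theta_{i,T}$ or $\mathcal G_{i,T}$ fails, and use Lemma 5(a) otherwise. By (11) and (12),
$$\sum_i\mathsf E[\Delta_iN_i^e]\le\big(c_AI_\kappa+O(\eta/\epsilon^2)+o(1)\big)\ell^2.\tag{15}$$

For the second sum, Lemma 2(a) gives, in terms of the current state of arm $i$,
$$\Gamma_{i,t}\le\frac{C}{\Lambda_t-\hat\mu+\nu^{-1/2}}\le C\sqrt t.\tag{16}$$
Almost surely the optimal arm is unique. The terms of (14) in which $i$ is optimal therefore contribute at most
$$C\sum_{t\le T}\frac{\mathbb P(\Delta_{\pi_t}>0)}{\sqrt t}\le C\sum_j\mathsf E\big[\sqrt{N_j(T+1)};\Delta_j>0\big]\le C\sqrt{(\mathrm{Regret}(\pi^{\rm OG},T)+1)\,\ell}.\tag{17}$$
The last step is Cauchy–Schwarz with weight $\Delta_j+1/T$. For the remaining terms we claim that
$$\sum_i\mathsf E[\Gamma_{i,T};\Delta_i>0]\le(c_A\kappa+o(1))\ell.\tag{18}$$

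To prove this, let $\mathcal B=\{\Delta_i>0,\ \Lambda_T<\theta^*-\Delta_i/2\}$. On $\mathcal B$, Corollary 1(a) for the optimal arm $j$, with $x=\theta_j$, gives
$$0<\theta_j-\theta_i\le Ce^{\xi_j/2}\big/\sqrt{TV(\theta_j)}.$$
For each fixed $j\neq i$, the variable $\theta_i$ is uniform and independent of $(\theta_j,\xi_j)$. Lemma 4(a) gives $\mathsf E_\theta e^{\xi_j/2}\le C\ell^{2/3}$, and $V^{-1/2}$ is integrable. Hence $\mathbb P(\mathcal B)\le C\ell^{2/3}/\sqrt T$, and (16) gives $\mathsf E[\Gamma_{i,T};\mathcal B]=o(\ell)$.

For $\Delta_i>0$, let $L$ be the last sample size at which the posterior mean of arm $i$ exceeds $\theta_i+\Delta_i/4$, or zero if there is none. By (1) and (3), $\mathbb P_\theta(L\ge m)\le2e^{-m\Delta_i^2/32}$ for $m\ge8/\Delta_i$. Off $\mathcal B$, (16) gives $\Gamma_{i,T}^2\le C(\Delta_i^{-2}+L)$. Therefore
$$\mathsf E_\theta[\Gamma_{i,T}^2;\mathcal B^c]\le C\min(\Delta_i^{-2},T).$$
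By Cauchy–Schwarz and (12), the contribution off $\mathcal B$ from irregular $\theta$ is $O(\eta\ell+1)$. The contribution from regular $\theta$ on $\mathcal G_{i,T}^c$ is $o(\ell)$. Lemma 5(b) and (11) bound the rest by $(c_A\kappa+O(\eta)+o(1))\ell$. Since $\eta$ is arbitrary, (18) follows.

Now apply (18) at each horizon $t$, and combine (13)–(15) with (17). The resulting inequality forces $\mathrm{Regret}(\pi^{\rm OG},T)=O(\ell^2)$, so (17) is $o(\ell^2)$. Letting $T\to\infty$, then $\eta\to0$, then $\epsilon\to0$ proves the upper bound in (10).

*Lower bound.* We split $\mathsf E\sum_t\Delta_{\pi_t}$ according to whether $\mathcal E_T$ holds. By Lemma 5(a) and (11),
$$\mathsf E\Big[\sum_{t\le T}\Delta_{\pi_t};\mathcal E_T\Big]\ge(c_AI_\kappa-O(\eta)-o(1))\ell^2.\tag{19}$$

Let $n$ and $p$ be the sample size and empirical mean of arm $i$ in round $t$, and define
$$D_{i,t}=\{\pi_t\ne i,\ \ p<M_i,\ \ nd(p,M_i)>\sqrt\ell\}.$$
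If $D_{i,t}$ holds and $\theta_i>M_i$, then $\mathcal E_T$ fails and $\Delta_{\pi_t}\ge\theta_i-M_i$. At most one arm has $\theta_i>M_i$. Given the history, $\pi_t$ and the other means, $\theta_i$ still has its Beta posterior. Hence
$$\mathsf E[\Delta_{\pi_t};\mathcal E_T^c]\ge\sum_i\mathsf E[(\theta_i-M_i)^+;D_{i,t}]=\sum_i\mathsf E[G_{i,t}(M_i);D_{i,t}].\tag{20}$$
The last expression can be bounded below using only outcomes on which arm $i$ is inferior.

For $T^\eta\le t\le T$, let $\mathcal H_{i,t}$ be the event that $\theta\in\Theta_{i,t}$, $\Delta_i>t^{-\kappa/2}$ and $\mathcal G_{i,t}$ holds. On this event, Lemma 5(a) gives $p<M_i$ and $nd(p,M_i)\ge(\eta-o(1))\log t>\sqrt\ell$. By Lemma 5(c), the right side of (20) is at least
$$(1-o(1))\sum_i\mathsf E\Big[\frac{2V(\theta^*)}{\Delta_iH_t}\big(1-\mathbb 1\{\pi_t=i\}\big);\mathcal H_{i,t}\Big].$$

The subtracted indicator is negligible. On a given outcome, let $t_1$ and $t_2$ be the first and last $t$ for which $\mathcal H_{i,t}$ holds. Then $\Delta_i\ge T^{-1/2}$ and
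$$\sum_t\frac{\mathbb 1\{\pi_t=i\}\mathbb 1_{\mathcal H_{i,t}}}{H_t}\le\frac{N_i(t_2)+1}{t_1}\le\frac{C\ell}{\Delta_i^2t_1}\le C\ell T^{-\eta^2}.$$
Its total contribution is therefore $o(1)$. By (11) at horizon $t$ and (13), the sum of (20) over $t$ is at least $(c_A\beta\kappa/2-O(\eta)-o(1))\ell^2$. Add (19) and let $\eta\to0$. ■

### 4.3. Optimality of the corrected index

**Theorem 3.** *The policy $\tilde\pi$ satisfies the conclusions of Theorem 1 with $H_T=T$, and*
$$\mathrm{Regret}(\tilde\pi,T)\sim\frac{A-1}{2(A+1)}\log^2T.$$
*It therefore attains the lower bound (2).*

*Proof.* We have $\hat\mu\le\tilde v_t<1$ and $r\le r\log(2e/r)\le2$. By the monotonicity shown in Section 3.2,
$$tG(\lambda)\le\frac2{r\log(2e/r)}\le\frac2r\quad(\lambda\ge\tilde v_t),\qquad tG(\lambda)\ge\frac2{r\log(2e/r)}\ge\delta\quad(\hat\mu<\lambda\le\tilde v_t).\tag{21}$$
Thus Lemmas 2(a) and 3(a) hold with $H=t$ and $K=\infty$. Corollary 1, Lemma 4 and Theorem 1 use no other property of the index, so they carry over.

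Now take $\kappa=1$ in Lemma 5. The proof of part (a) also uses the first inequality of Lemma 3(b), but only up to a factor $T^{o(1)}$. By (21), that inequality holds up to a factor $O(\ell)$, so part (a) remains true. In the proof of part (b), $r$ is of order $\Delta_i\to0$, so (21) gives $TG_{i,T}(\Lambda_T)=o(1/\Delta_i)$.

Consequently (14)–(17) and (19) hold with $I_1=1/2$, and the left side of (18) is $o(\ell)$. This gives the stated Bayes risk. ■

## 5. Conclusions

The lookahead of an Optimistic Gittins Index changes frequentist regret by only a bounded amount. Its effect appears in the Bayes risk, where a short lookahead explores too much and a long one abandons the best arm too often. With discount factor $1-1/t$, every fixed lookahead loses a factor of two, and the index (7) removes this loss.

Several questions remain. Our results concern Bernoulli rewards and the uniform prior, and we have not proved (10) for other exponential families. The coefficient $3/2$ in (8) is exact for the policies studied here, but we do not claim it as a lower bound for all policies. Finally, the results are asymptotic, and we have not measured the horizon at which the corrected index overtakes OGI.

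## A. Proofs of the index estimates

### A.1. Proof of Lemma 1

The posterior density $f$ satisfies $(Vf)'(x)=\nu(\hat\mu-x)f(x)$. Integration by parts gives the Stein identity for the Beta law (see Goldstein and Reinert 2013): for Lipschitz $\varphi$,
$$\mathsf E_y[V(R)\varphi'(R)]=\nu\,\mathsf E_y[(R-\hat\mu)\varphi(R)].$$
Taking $\varphi=x-\hat\mu$ and then $\varphi=(x-\hat\mu)^3$ gives
$$\mathsf E_y(R-\hat\mu)^2\le\frac1{4\nu},\qquad\mathsf E_y(R-\hat\mu)^4\le\frac1{\nu^2}.\tag{22}$$

(a) Take $\varphi=((x-\lambda)^+)^2$. Since $\hat\mu\le\lambda$, we get $\nu\,\mathsf E_y((R-\lambda)^+)^3\le G(\lambda)/2$. This gives the first claim, and Jensen's inequality gives the second. Taking $\varphi=(x-\lambda)^+$ then gives the third.

(b) We have $f(x)=(n+1)b\,e^{-nd(p,x)}$, where $b=\binom nsp^s(1-p)^{n-s}$. Stirling's formula gives $c/\sqrt\nu\le b\le1$, and the upper bound follows. Since $Vf$ decreases on $[\hat\mu,1]$, we have $f\ge4V(x)f(x)$ on $[\lambda,x]$. Hence $G(\lambda)\ge2V(x)f(x)(x-\lambda)^2$, which gives the lower bound.

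(c) Here $b$ is of order $n^{-1/2}$, and
$$G(\lambda)=f(\lambda)\int_0^{1-\lambda}z\exp\Big(-n\int_\lambda^{\lambda+z}\frac{x-p}{V(x)}\,dx\Big)dz.$$
The inner integral is at least $4(\lambda-p)z$. For $z\le\eta/(2n(\lambda-p))\le\eta(\lambda-p)/2$, it is at most $C_\eta/n$. The outer integral is therefore of order $(n(\lambda-p))^{-2}$. The case $s=0$ is a direct integration. ■

### A.2. Proof of Lemma 2

Let $\sigma\ge1$ be a stopping time, possibly infinite. Using $\tau=\sigma\wedge K$ in (5), together with $W(\lambda)\le0$, gives
$$HG(\lambda)\,\mathbb P^+(\sigma=\infty)\le\mathsf E_y[(\lambda-R)^+(\sigma\wedge K)].\tag{23}$$
With $\sigma=\infty$, (22) gives $HG(\lambda)\le Kr$.

Let $X_1,X_2,\dots$ be the future rewards and put $Z_k=\sum_{j\le k}(\lambda-X_j)$. For $0<\epsilon\le1/4$, $B=\nu r/\epsilon$ and $b>0$, define
$$\sigma_1=\inf\{k:Z_k\ge B\},\qquad\sigma_2=\inf\{k:Z_k\ge b+k\delta/2\}.$$

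Given $R=x>\lambda$, Kingman's bound and Markov's inequality give $\mathbb P_x(\sigma_1<\infty)\le V(x)/(2B(x-\lambda))$. By Lemma 1(a), it follows that $\mathbb P^+(\sigma_1<\infty)\le\epsilon/2$. Given $R=x<\lambda$, Wald's identity gives $(\lambda-x)\mathsf E_x\sigma_1\le B+1$.

If $\nu\delta^2\le1$, use $\sigma=\sigma_1$ and $\epsilon=1/4$ in (23). This gives $HG(\lambda)\le C(\nu r+1)\le C/r$.

Now suppose $\nu\delta^2>1$, so that $r\le2\delta$. Let $\chi>0$ satisfy $\mathsf E_\lambda e^{\chi(\lambda-X_1-\delta/2)}\le1$. For every $x\ge\lambda$, the process $e^{\chi(Z_k-k\delta/2)}$ is a $\mathbb P_x$-supermartingale. Hence $\mathbb P^+(\sigma_2<\infty)\le e^{-\chi b}$. For $x\le\hat\mu+\epsilon\delta$, Wald's identity gives
$$(\lambda-x)\mathsf E_x\sigma_2\le\frac{(b+1)(\lambda-x)}{\lambda-x-\delta/2}\le\frac{2(b+1)}{1-2\epsilon}.$$
Use $\sigma=\sigma_1\wedge\sigma_2$ in (23), and bound $\mathbb P_y(R>\hat\mu+\epsilon\delta)$ by (22). We obtain
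$$HG(\lambda)\Big(1-\frac\epsilon2-e^{-\chi b}\Big)\le\frac{2(b+1)}{1-2\epsilon}+\frac{B+1}{(\epsilon^2\nu\delta^2)^2}.\tag{24}$$

For (a), Hoeffding's lemma permits $\chi=4\delta$. With $b=1/\delta$ and $\epsilon=1/4$, (24) gives $HG(\lambda)\le C/\delta\le 2C/r$.

For (b), we have $\log\mathsf E_\lambda e^{\chi(\lambda-X_1)}=\chi^2V(\lambda)/2+O(\chi^3)$. So $\chi=(1-\epsilon)\delta/V(\lambda)$ is eventually permitted. Take $b=zV(\lambda)/\delta$ with $z>0$ fixed and $\epsilon$ small. The last term of (24) is $o(1/\delta)$, so
$$\limsup\frac{\delta HG(\lambda)}{V(\lambda)}\le\frac{2z}{(1-2\epsilon)(1-\epsilon/2-e^{-(1-\epsilon)z})}.$$
Let $\epsilon\to0$ and then $z\to0$. ■

### A.3. Proof of Lemma 3

Since $g_\tau\le1\le w_\tau$, (5) gives $0\le W(\lambda)\le HG(\lambda)-\delta$. This is (a).

For (b), fix $\tau$ and write $g(x)=\mathsf E_xg_\tau$ and $w(x)=\mathsf E_xw_\tau$. Since $\gamma^K\le w_K/K$, we have $g\le2w/J$. Let $\zeta$ be an independent time with $\mathbb P(\zeta>k)=\gamma^k$. Then $w(x)=\mathsf E_x[\tau\wedge\zeta]$, and $g(x)$ is the probability of $\{\zeta\le\tau\}\cup\{\tau=K\}$. This event is determined by time $\tau\wedge\zeta$.

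For $z>0$, change of measure and the variational formula for $d$ give
$$w(x')d(x',x)\ge-zg(x')-\log\big(1-(1-e^{-z})g(x)\big)\ge(1-e^{-z})g(x)-zg(x').$$
Because $g\le1\le w$, it follows that
$$(1-e^{-z})g(x)\le w(x')\big[\min(d(x',x),1)+2z/J\big].\tag{25}$$

Fix $0<\epsilon<1/2$. Let $I=[\hat\mu-\epsilon\delta,\hat\mu+\epsilon\delta]$ and $\bar d=\mathsf E^+\min(d(\hat\mu-\epsilon\delta,R),1)$. By Lemma 1(a), $(R-\lambda)/\delta\to0$ in $L^2(\mathbb P^+)$. Also $\min(d(x',x),1)\le C_\eta(x-x')^2$ for $x'\in I$. Taylor expansion therefore gives
$$\bar d\sim(1+\epsilon)^2\delta^2/(2V(\lambda)).$$

Put $\underline w=\inf_Iw\ge1$. By (25) and (22) respectively, uniformly in $\tau$,
$$(1-e^{-z})\,\mathsf E_y[g_\tau(R-\lambda)^+]\le G(\lambda)(\bar d+2z/J)\,\underline w,\qquad\mathsf E_y[w_\tau(\lambda-R)^+]\ge(1-\epsilon-o(1))\,\delta\,\underline w.$$
Since $W(\lambda)\ge0$, we conclude that
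$$HG(\lambda)\ge\frac{(1-e^{-z})(1-\epsilon-o(1))\,\delta}{\bar d+2z/J}.$$
Taking $z=1$ and $\epsilon=1/4$ gives the first claim. If $J\delta^2\to\infty$, pass to the limit and then let $z\to\infty$ and $\epsilon\to0$ to get the second. ■

## B. Results for the regret proofs

### B.1. Proof of Lemma 4

(a) Cover $[1,T]$ by $O(\ell)$ blocks $[m,4m/3)$, and apply (3) to each with $z=3x/(4m)$.

(b) Fewer than $T/2$ rounds pull an arm that has had fewer than $T/(4A)$ pulls. So some round in $[T/2,T]$ pulls an arm $j$ with $n\ge T/(4A)$. On $\mathcal E_T$, Corollary 1(b) and (1) bound its index by $\theta_j+3\sqrt{\ell/n}$.

(c) Constants here depend on $\eta$. We may assume that $\epsilon\le1$ and that $m\epsilon^2$ is large. Put $\bar\nu=\sqrt m/\epsilon$. Fix an optimal arm, and suppose its index is below $\theta^*-\epsilon$ in some round $t\ge m$.

If its state has $\nu>\bar\nu$, then $p\le\theta^*-\epsilon/2$. By (3), this occurs with probability at most $Ce^{-\epsilon\sqrt m/2}$.

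If $\nu\le\bar\nu$, apply Corollary 1(a) with $x=\theta^*+\eta/(2\sqrt\nu)$. Together with (1), it gives
$$n(p-\theta^*)^2\ge c\log(m/\nu)-C.$$
By (3), the probability of this for some $\nu\in(2^{-k-1}\bar\nu,2^{-k}\bar\nu]$ is at most $C(2^k\epsilon\sqrt m)^{-c}$. Sum over $k\ge0$.

(d) Put $x=\theta^*-\epsilon/2$ and fix an optimal arm. Suppose it is in state $(n,s)$ in round $t$, with index below $\theta^*-\epsilon$. Then $s\le nx+1$, and Corollary 1(a) gives $t\le Ce^{nd(p,x)}$. The probability that its first $n$ rewards sum to $s$ is at most $e^{-nd(p,\theta^*)}$. For $s\le nx+1$,
$$nd(p,\theta^*)-nd(p,x)=s\log\frac x{\theta^*}+(n-s)\log\frac{1-x}{1-\theta^*}\ge nd(x,\theta^*)-C.$$
The expected number of such rounds is thus at most $C\sum_n(n+1)e^{-nd(x,\theta^*)}<\infty$. ■

### B.2. Proof of Lemma 5

Write $\Delta=\Delta_i$ and $n=N_i(T)$. Constants may depend on $\eta$. Let $\mathcal G_{i,T}$ be the intersection of $\mathcal E_T$ with the events
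$$\Lambda_t\ge\theta^*-\Delta\ell^{-1/8}\quad\text{for all }t\ge\sqrt\ell/\Delta^2,\tag{26}$$
$$\Lambda_t\ge\theta^*-\Delta\ell^{-2}\quad\text{for all }t\ge\ell^5/\Delta^2.\tag{27}$$
By Lemma 4(a) and (c), its probability tends to one uniformly. We work on this event and begin with two estimates.

First, consider arm $i$ after $m$ pulls, where $c\ell/\Delta^2\le m\le T$. On $\mathcal E_T$, both $p$ and $\hat\mu$ equal $\theta_i+o(\Delta)$. For $\lambda=\theta^*+o(\Delta)$ we are therefore in the near-tie limit, with $\delta\sim r\sim\Delta$. Lemma 1(c) gives
$$\log\frac\Delta{G(\lambda)}\sim\frac{m\Delta^2}{2V}.\tag{28}$$

Second, for $t=T^a$ with $u\le a\le1$, assumption (6) and the definition of $\kappa$ give
$$\log\frac{H_t}{\min(K_t,\Delta^{-2})}=(\psi(a)+o(1))\ell,\qquad\psi(a)=\max\{a-u,(1-\kappa)a\}.\tag{29}$$
The function $\psi$ is nondecreasing, and $\psi(1)=1-u\wedge\kappa\ge\eta$.

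(a) Take $t$ from Lemma 4(b) and let $m=N_i(t)\le n$. The index of arm $i$ is at most $\lambda=\theta^*+6\sqrt{A\ell/T}=\theta^*+o(\Delta)$. Corollary 1(a) with $x=\theta^*+\Delta$, followed by (1), gives
$$\eta\ell-C\le md(p,x)\le C(\sqrt\ell+m\Delta^2).$$
Hence $m\ge c\ell/\Delta^2$. Lemma 2(a), (28) and (29) now give
$$n\Delta^2/(2V)\ge(\psi(1)-o(1))\ell.\tag{30}$$

Let $t'=T^{a'}$ be the last round before $T$ in which arm $i$ is pulled. Then $t'\ge n\ge c\ell/\Delta^2$, so in particular $H_{t'}\ge\Delta^{-2}$. In that round the arm has $n-1$ observations. By (26), its index is at least $\theta^*-\Delta\ell^{-1/8}$. The first inequality of Lemma 3(b), with (28) and (29), gives
$$n\Delta^2/(2V)\le(\psi(a')+o(1))\ell.\tag{31}$$
Since $\psi(a')\le\psi(1)$, this proves (a).

(b) Let $v$ be the index of arm $i$ in round $T$, and put $\lambda=\max(v,\theta^*-\Delta\ell^{-1/8})$. By (26), $\lambda\le\Lambda_T$, so $G_{i,T}(\Lambda_T)\le G_{i,T}(\lambda)$. Part (a) and Corollary 1(b) give $(1-o(1))\Delta\le\delta\le C\Delta$. Lemma 2(b) then gives $H_TG_{i,T}(\lambda)\le(2+o(1))V/\Delta$. If $u\ge\kappa+\eta$, Lemma 2(a) improves this to $CK_T\Delta=o(1/\Delta)$.

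(c) Here $u\le\kappa-\eta$, so $(1-\kappa)a'\le\psi(1)-\eta$. Comparing (30) and (31) forces $a'\to1$. Hence $t'\ge\ell^5/\Delta^2$ and $\min(K_{t'},H_{t'})\Delta^2\to\infty$. Put $\lambda=\theta^*-\Delta\ell^{-2}$. By (27) and Lemma 3(b),
$$H_TG_{i,t'}(\lambda)\ge H_{t'}G_{i,t'}(\lambda)\ge(2-o(1))V/\Delta.$$

Exactly one observation of arm $i$ separates rounds $t'$ and $T$. It multiplies the posterior density by $x/\hat\mu$ or by $(1-x)/(1-\hat\mu)$. Lemma 1(a) therefore gives
$$G_{i,T}(\lambda)\ge(1-C\Delta)\,G_{i,t'}(\lambda).$$

Finally, $1\le C(V(x)+x-\lambda)$ for $\lambda<x\le1$. In the state of round $T$, Lemma 1(a) and part (a) thus give $\mathbb P_y(R>\lambda)\le C(\nu r+1)G_{i,T}(\lambda)\le C\ell\,G_{i,T}(\lambda)/\Delta$. Hence
$$G_{i,T}(\theta^*)\ge G_{i,T}(\lambda)-\Delta\ell^{-2}\,\mathbb P_y(R>\lambda)\ge(1-C/\ell)\,G_{i,T}(\lambda).$$
The last three displays prove (c). ■
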